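# Spectral Approximation of Kendall, Mallows and Fixed-Order Kernels for Permutations in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernels that compare two permutations through their sub-rankings of $k$ items are in general hard to evaluate. We show that their Gram matrices are nevertheless easy to approximate. For every fixed $k$ and every positive definite kernel on sub-rankings, a randomized algorithm approximates the Gram matrix of $m$ permutations of $n$ items within $1\pm\varepsilon$ in the semidefinite order. It uses $\tilde O(mn+m^\omega+m^2/\varepsilon^2)$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication, and needs no regularization or condition number bound. We extend the result to partial rankings, to rankings under uniform noise and, with a larger polynomial in $m$, to the Mallows kernel for all parameters above an inverse polynomial. The features depend on the data: in an algebraic model, an oblivious sketch with near-linear cost per permutation would imply $\omega=2$.

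## 1 Introduction

A ranking of $n$ items is an element of the symmetric group $\mathbb S_n$. Such data come from votes and surveys, and from measurements of which only the order is trusted. In gene expression studies, for instance, each of a few hundred samples ranks tens of thousands of genes, and comparisons between genes are useful predictors [11].

Kernel methods for rankings were developed through Fourier analysis on $\mathbb S_n$ [16], at a cost that restricts them to few items. Jiao and Vert [12] observed that the Kendall and Mallows kernels are positive definite and can be evaluated in $O(n\log n)$ time. Both are built from pairwise comparisons, and these authors asked whether higher-order comparisons can be included at a tractable cost.

For the evaluation of a single kernel value, the answer is largely negative. Some higher-order kernels are fast [13, 18], but in general one has to count permutation patterns. Near-linear algorithms exist for three items [10], four items are equivalent to counting 4-cycles in a sparse graph [9], and five can be handled in time $\tilde O(n^{7/4})$ [3]. For $k$ items, time $n^{o(k/\log k)}$ is excluded by the exponential time hypothesis [4], and pattern counts are also hard to approximate [20].

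Many learning algorithms, however, only use the Gram matrix through its quadratic form, so a spectral approximation suffices. The usual approximation methods do not remove the difficulty. Nyström sampling [19] calls the exact kernel. Input-sparsity methods [8, 1, 27] start from explicit input vectors, which here have about $n^k$ coordinates. Sampling sub-rankings uniformly, or sampling completions of partial rankings [17], gives only additive errors.

In this paper we show that, for every fixed $k$, the whole Gram matrix can be spectrally approximated in about the time needed to read the data, plus linear algebra in dimension $m$. The output is a weighted list of $\tilde O(m/\varepsilon^2)$ comparisons. Already for the Kendall kernel, this replaces the $O(m^2n\log n)$ cost of pairwise evaluation by $\tilde O(mn+m^\omega)$ at fixed accuracy.

The closest earlier work is that of Woodruff and Zandieh [27], who sample tensor-power features by ridge leverage scores using the recursion of [14]; see also [5]. We also use the product sign estimator of [6], the fact that iterated sums admit fast random projections [24], and Gram–Schmidt steps with sketched inner products [2]. We add two ingredients. The first is a data structure that samples from any linear combination of $m$ tensors, each of which is simple only in its own ordering of the items. Its answers do not reveal its internal randomness, so it is built once and reused adaptively. The second is a recursion that turns these samples into a spectral approximation with no dependence on conditioning.

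Section 2 proves the main theorem. Sections 3, 4 and 5 extend it to partial rankings, uncertain rankings and the Mallows kernel. Section 6 gives lower bounds for exact evaluation and for oblivious sketches, and Section 7 draws consequences for learning.

## 2 Spectral approximation of kernels for permutations

Write $[n]=\{1,\dots,n\}$. For $\sigma\in\mathbb S_n$ and a tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct items, let $\sigma[\mathbf i]\in\mathbb S_k$ be the relative order of $\sigma(i_1),\dots,\sigma(i_k)$. A *kernel of order $k$* is

$$K(\sigma,\sigma')=\sum_{\mathbf i\text{ distinct}}\kappa(\sigma[\mathbf i],\sigma'[\mathbf i]),\tag{1}$$

where $\kappa$ is any positive semidefinite matrix indexed by $\mathbb S_k$. We factor it as $\kappa=\sum_c\varphi_c\varphi_c^\top$, with at most $k!$ terms.

Let $n_c$ and $n_d$ count concordant and discordant pairs. For $k=2$ and $\varphi=\pm1$, (1) equals $2(n_c-n_d)$, the Kendall kernel up to scale. The identity matrix $\kappa$ gives the order-$k$ Kendall kernel of [13].

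Given $\sigma_1,\dots,\sigma_m$, let $\mathbf K=(K(\sigma_a,\sigma_b))_{a,b}$. A matrix $\tilde{\mathbf K}$ is an *$\varepsilon$-approximation* of $\mathbf K$ if

$$(1-\varepsilon)\mathbf K\preceq\tilde{\mathbf K}\preceq(1+\varepsilon)\mathbf K.\tag{2}$$

Throughout, $0<\varepsilon,\delta\le1/2$. We count exact operations on real numbers, including square roots, exponentials and standard random variates. Constants may depend on $k$ and $\kappa$, and $\tilde O$ hides powers of $\log(mn/(\varepsilon\delta))$. In upper bounds, $\omega$ stands for any constant larger than the exponent of matrix multiplication. We also fix an arbitrary constant $c_0>0$.

**Theorem 1.** *Fix a kernel of order $k$. Given $\sigma_1,\dots,\sigma_m\in\mathbb S_n$, a randomized algorithm selects $s$ features of the form $\sigma\mapsto\sqrt w\,\varphi_c(\sigma[\mathbf i])$ and returns the $s\times m$ matrix $Z$ of their values. Either of the following can be achieved with probability at least $1-\delta$.*

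*(a) $Z^\top Z$ is an $\varepsilon$-approximation of $\mathbf K$, with $s=O(\varepsilon^{-2}m\log(m/\delta))$, in*

$$\tilde O(mn+m^\omega+m^2/\varepsilon^2)$$

*operations.*

*(b) For a given $\mu\ge(mn)^{-c_0}$, $Z^\top Z+\mu I$ is an $\varepsilon$-approximation of $\mathbf K+\mu I$, with $s=O(\varepsilon^{-2}d_\mu\log(m/\delta))$, in $\tilde O(mn+md_\mu^{\omega-1}+md_\mu/\varepsilon^2)$ operations. Here $d_\mu=1+\operatorname{Tr}\mathbf K(\mathbf K+\mu I)^{-1}$.*

The term $mn$ in (a) is unavoidable, since an $\varepsilon$-approximation for the Kendall kernel reveals whether all the permutations are equal.

The proof rests on three lemmas, proved in the appendix. The first isolates the property of rankings that we use. A *scan of width $w$* for a tensor $T:[n]^k\to\mathbb R$ consists of a listing $j_1,\dots,j_n$ of the items, vectors $u,v\in\mathbb R^w$, and $w\times w$ matrices $M_t(S)$ for $t\in[n]$ and $S\subseteq[k]$, such that

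$$T(\mathbf i)=u^\top M_1(S_1)\cdots M_n(S_n)v,\qquad S_t=\{l:i_l=j_t\}.\tag{3}$$

Suppose a listing is cut into consecutive blocks, and each item carries a type from a bounded set and a bounded number of real attributes. The *shape* of a tuple records the order and coincidences of its entries in the listing, their types, and which of them share a block.

**Lemma 1.** *Suppose that, on each shape, $T(\mathbf i)$ is a given polynomial of bounded degree in the attributes of $i_1,\dots,i_k$. Then a scan of bounded width for $T$ can be built in $O(n)$ operations.*

Let $A$ be the $N\times m$ matrix whose columns are tensors $T_1,\dots,T_m$, where $N=n^k$. We access it in two ways:

- $\mathrm{Row}(e)$ returns row $e$ of $A$.
- $\mathrm{Draw}(\alpha)$ returns an index $e$ with probability $(A\alpha)_e^2/\|A\alpha\|^2$, together with an independent exponential waiting time of rate $\|A\alpha\|^2$. If $A\alpha=0$, it returns an infinite waiting time.

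Successive draws with the same $\alpha$ thus form independent Poisson processes, one for each row, with rates $(A\alpha)_e^2$.

**Lemma 2.** *Suppose each $T_a$ is given as a sum of $O(1)$ scans of bounded width, with arbitrary listings. Any algorithm making at most $Q$ adaptive calls to Row and Draw can be simulated with $\tilde O(mn)$ preprocessing and $\tilde O(m)$ operations per call. The law of its execution changes by at most $\delta$ in total variation. Here $\tilde O$ also hides powers of $\log Q$.*

**Lemma 3.** *Suppose Row and Draw each cost $\tilde O(m)$, and let $\mathbf K=A^\top A$. Then rescaled rows of $A$ satisfying Theorem 1(a) can be found with probability $1-\delta$ in $\tilde O(m^\omega+m^2/\varepsilon^2)$ operations. Given a bound $\|\mathbf K\|\le(mn)^{O(1)}$, the same holds for Theorem 1(b) in $\tilde O(md_\mu^{\omega-1}+md_\mu/\varepsilon^2)$ operations. Both algorithms make $\tilde O(m/\varepsilon^2)$ calls.*

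*Proof of Theorem 1.* Suppose first that $\kappa=\varphi\varphi^\top$. Set $T_a(\mathbf i)=\varphi(\sigma_a[\mathbf i])$ on tuples of distinct items, and $T_a(\mathbf i)=0$ otherwise. Then $A^\top A=\mathbf K$ and $\|\mathbf K\|=O(mn^k)$. When the items are listed in the order $\sigma_a$, the tensor $T_a$ is constant on each shape. Lemma 1 gives its scan, and Lemma 2 simulates the algorithms of Lemma 3.

For general $\kappa$, treat each of the $D\le k!$ terms separately and concatenate the features, since (2) is preserved by sums. In (b), give each term the ridge $\mu/D$; its effective dimension is then at most $Dd_\mu$. □

Concatenation also handles any bounded sum of kernels of fixed order. This includes the polynomial Kendall kernels of fixed degree [18], and the multivariate kernels of [12] with a bounded number of components.

## 3 Extension to partial rankings

A partial ranking $X_1\succ\cdots\succ X_q$ orders disjoint blocks of items and leaves the other items unobserved. Interleaving rankings and top lists are special cases. Following [12], the convolution kernel $K(R,R')$ is the mean of $K(\sigma,\sigma')$ over independent uniform completions of $R$ and $R'$.

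**Theorem 2.** *For every kernel of fixed order, Theorem 1 holds for the convolution kernel of $m$ partial rankings, with features averaged over completions. The term $mn$ in the cost is replaced by $n+P$, where $P$ is the total number of observed items in the $m$ rankings.*

The proof is in the appendix.

## 4 Extension to uncertain rankings

For $\mathbf x\in\mathbb R^n$, let $\tilde\sigma_{\mathbf x}$ be the ranking obtained after adding independent noise, uniform on $[-a/2,a/2]$, to each coordinate. The smoothed kernel is $\mathbb E\,K(\tilde\sigma_{\mathbf x},\tilde\sigma_{\mathbf x'})$, with independent noise in the two arguments. For the Kendall kernel, [12] evaluates it in $O(n^2)$ time per entry or by Monte Carlo.

**Theorem 3.** *For every kernel of fixed order and every window $a>0$, Theorem 1 holds for the smoothed kernel of $m$ vectors in $\mathbb R^n$, with features averaged over the noise.*

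Here we count taking the integer part of each input $x_j/a$ as one operation. The proof is in the appendix.

## 5 Extension to the Mallows kernel

The Mallows kernel $e^{-\lambda n_d(\sigma,\sigma')}$ is not of fixed order, but it is a Gaussian kernel in the Kendall feature space. For a Gram matrix $\mathbf K$, define

$$E_\lambda(\mathbf K)_{ab}=\exp\big(-\lambda(\mathbf K_{aa}+\mathbf K_{bb}-2\mathbf K_{ab})\big).$$

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $0<\eta<1$, and let $\tilde{\mathbf K}$ be an $\varepsilon'$-approximation of $\mathbf K$ with $\varepsilon'\le\varepsilon/(C\sqrt m\log(4m/\eta))$. Then for all $\lambda\ge0$ and $\alpha\in\mathbb R^m$,*

$$\big|\alpha^\top\big(E_\lambda(\tilde{\mathbf K})-E_\lambda(\mathbf K)\big)\alpha\big|\le\varepsilon\,\alpha^\top E_\lambda(\mathbf K)\alpha+\eta\|\alpha\|^2.$$

This applies to the Gaussian versions of all the kernels above. For the Mallows kernel, the next bound removes the additive term. Its proof uses the halving argument of Wigderson and Yehudayoff [26].

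**Lemma 5.** *Let $\ell=\lfloor\log_2m\rfloor$. The Mallows Gram matrix of $m$ distinct permutations has least eigenvalue at least*

$$\frac1m\left(\frac{1-e^{-\lambda}}{m^2n^2}\right)^{\ell}.$$

**Theorem 4.** *Let $\mathbf M^\lambda$ be the Mallows Gram matrix of $\sigma_1,\dots,\sigma_m\in\mathbb S_n$. Each of the following holds with probability at least $1-\delta$.*

*(a) In $\tilde O(mn+m^{\omega+1}/\varepsilon^2)$ operations, one can select $\tilde O(m^2/\varepsilon^2)$ weighted pairs of items and compute the weighted discordance counts $\tilde n_d(\sigma_a,\sigma_b)$. The matrix $(e^{-\lambda\tilde n_d(\sigma_a,\sigma_b)})_{a,b}$ is an $\varepsilon$-approximation of $\mathbf M^\lambda$ simultaneously for all $\lambda\ge(mn)^{-c_0}$.*

*(b) For a given $\lambda\ge(mn)^{-c_0}$, let $r=\lambda\max_an_d(\sigma_1,\sigma_a)$. An $\varepsilon$-approximation of $\mathbf M^\lambda$ can be computed in $\tilde O(mn+(1+r)^2m^\omega/\varepsilon^2)$ operations.*

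At the scale $\lambda=\Theta(n^{-2})$ we have $r=O(1)$. At fixed accuracy, the Mallows kernel then has the same cost bound as the Kendall kernel. Proofs are in the appendix.

## 6 Relation to exact evaluation and oblivious sketches

We first check that positive definiteness does not make exact evaluation easy. This is a short consequence of [4].

**Theorem 5.** *Under the exponential time hypothesis, no algorithm evaluates (1), given $\kappa,\sigma,\sigma'$, in time $f(k)\,n^{o(k/\log k)}$. This holds even for $\kappa=\varphi\varphi^\top$ with $\varphi$ taking values in $\{0,1\}$.*

One may also ask whether the features could be chosen before seeing the data, as they can for polynomial kernels [1]. For item weights $h\in\mathbb R^n$, write

$$\Phi_h(\sigma)=\big(h_ih_j\operatorname{sign}(\sigma(i)-\sigma(j))\big)_{i<j},$$

so that $h=\mathbf 1$ gives the Kendall embedding. The natural way to sketch this vector is to split it into outer products by merge sort and apply a tensor sketch [21, 1]. Such algorithms accept item weights at no extra cost, as do the sampled pairs of Theorem 1. Our lower bound concerns algorithms with this property.

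**Theorem 6.** *Let $\omega$ be the exponent of matrix multiplication. Let $S$ be a random linear map that, for any $n$ fixed permutations in $\mathbb S_n$, is injective on the span of their Kendall embeddings with probability at least $1/2$. Suppose that, for every realization of $S$ and every $\sigma$, some division-free arithmetic circuit computes $h\mapsto S\Phi_h(\sigma)$ with at most $L$ multiplications. Then*

$$L=\Omega\big(n^{(\omega+1)/3}\big).$$

*In particular, $L=n^{1+o(1)}$ implies $\omega=2$.*

The circuit may depend arbitrarily on $S$ and $\sigma$, and any output dimension and distortion are allowed. By contrast, for $m=n$ and fixed $\varepsilon$, the map selected by Theorem 1 costs $\tilde O(n)$ per permutation to apply. Both theorems are proved in the appendix.

## 7 Application: Clustering and classification

**Corollary 1.** *Let $Z^\top Z$ be an $\varepsilon$-approximation of $\mathbf K$.*

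*(a) The kernel k-means cost of every partition of the sample, and the squared distance between the kernel means of any two subsamples, are preserved within $1\pm\varepsilon$.*

*(b) Let $\mathcal L:\mathbb R^m\to[0,\infty]$ be any loss on the fitted values, and let $\gamma>0$. If $\beta$ minimizes $\mathcal L(Z^\top\beta)+\gamma\|\beta\|^2$, then some function $f$ in the reproducing kernel Hilbert space has fitted values $Z^\top\beta$ and minimizes $\mathcal L+\gamma\|f\|^2$ within a factor $(1+\varepsilon)/(1-\varepsilon)$.*

*Proof.* The quantities in (a) are sums of terms $\alpha^\top\mathbf K\alpha$. For (b), (2) shows that $\mathbf K$ and $Z^\top Z$ have the same range. For fitted values $y$ in this range, the least squared norms in the two problems are $y^\top\mathbf K^+y$ and $y^\top(Z^\top Z)^+y$. By (2), the first is within a factor $1\pm\varepsilon$ of the second. □

This covers ridge regression and support vector machines at every regularization level, including the hard margin. The guarantee concerns the $m$ input rankings, which may include unlabeled test points.

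## 8 Conclusion and discussion

We showed that kernels built from comparisons of any fixed order admit spectral approximations at a cost near-linear in the data, plus a term polynomial in the sample size. This answers the question of [12] about tractable higher-order kernels for the learning problems of Section 7, although exact evaluation remains hard.

Our bounds count exact arithmetic operations, and their constants grow quickly with $k$. We have not studied numerical precision or run experiments. We leave open whether the factor $(1+r)^2$ can be removed from Theorem 4(b), and what the true cost of oblivious sketching is.

## A Proof of theorems

*Proof of Lemma 1.* A finite automaton reads $S_1,\dots,S_n$. Its state records the shape of the entries met so far, and which of them lie in the current block. The transition at step $t$ depends on $S_t$, on the type of $j_t$, and on whether $j_t$ opens a block.

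Take one copy of the automaton for each monomial. At step $t$, this copy also multiplies by the factors of its monomial that belong to the entries in $S_t$, evaluated at the attributes of $j_t$. The vector $u$ starts all copies, and $v$ holds the coefficient of each monomial for each final shape. □

*Proof of Lemma 2.* **The search tree.** Fix a balanced binary tree of subsets $J$ of $[n]$. Use it to determine $i_1$, then $i_2$, and so on. This gives a binary tree of depth at most $H=k\lceil\log_2n\rceil$, whose leaves are the $N$ tuples and whose nodes are sets

$$\nu=\{i_1\}\times\cdots\times\{i_{r-1}\}\times J\times[n]^{k-r}.$$

Fix one such representation for each node. For independent uniform sign vectors $g^1,\dots,g^k\in\{\pm1\}^n$, define

$$c_a(\nu)=\sum_{\mathbf i\in\nu}T_a(\mathbf i)\prod_{l\ge r}g^l(i_l).$$

**Computing $c_a(\nu)$.** By linearity it suffices to treat one scan. Work over the commutative ring $\mathbb R[\xi_1,\dots,\xi_k]/(\xi_1^2,\dots,\xi_k^2)$, which has dimension $2^k$. For any weights $h^l:[n]\to\mathbb R$, expanding (3) gives

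$$\sum_{\mathbf i}T(\mathbf i)\prod_lh^l(i_l)=[\xi_1\cdots\xi_k]\;u^\top B_1\cdots B_nv,\qquad B_t=\sum_{S\subseteq[k]}M_t(S)\prod_{l\in S}h^l(j_t)\xi_l.\tag{4}$$

To obtain $c_a(\nu)$, take $h^l=\mathbb 1_{\{i_l\}}$ for $l<r$, $h^r=g^r\mathbb 1_J$, and $h^l=g^l$ for $l>r$.

In preprocessing, set $h^l=0$ for $l<r$. For each $(r,J)$, store a balanced tree with leaves $B_1,\dots,B_n$ in which every internal node holds the product of its children. The tree for $(r,\emptyset)$ costs $O(n)$. The tree for $(r,J)$ differs from it in at most $|J|$ leaves, so it needs $O(|J|\log n)$ new nodes and points to the old ones elsewhere. Since $\sum_J|J|=O(n\log n)$, the total cost is $O(n\log^2n)$ per scan.

A query changes only the leaves of $i_1,\dots,i_{r-1}$. Recomputing their ancestors in temporary storage gives $c_a(\nu)$ in $O(\log n)$ operations. At a leaf, $c_a(\{\mathbf i\})=T_a(\mathbf i)g^k(i_k)$, which implements Row.

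**Estimating masses.** Fix $\alpha$, let $y=A\alpha$, and let $\operatorname{mass}(\nu)=\sum_{e\in\nu}y_e^2$. The variable $Y=\sum_a\alpha_ac_a(\nu)$ is a multilinear form in at most $k$ independent sign vectors. Hence [6]

$$\mathbb EY^2=\operatorname{mass}(\nu),\qquad \mathbb EY^4\le3^k\operatorname{mass}(\nu)^2.$$

Build $O(3^kH^2\log(NQ/\delta))$ independent copies of the structure, and estimate each mass by a median of means of $Y^2$. Call $\alpha$ *good* if every node is estimated within $1\pm1/(4H)$. There are fewer than $2N$ nodes, so a fixed $\alpha$ is good with probability at least $1-\delta/(2Q)$. Estimates are computed only when needed, at cost $\tilde O(m)$ each.

**Drawing exactly.** Suppose $\alpha$ is good. The estimate at the root vanishes exactly when $y=0$. Otherwise let $\Lambda$ be three times this estimate, so that $2\|y\|^2\le\Lambda\le4\|y\|^2$.

In one trial, descend from the root, choosing each child in proportion to its estimate. We reach a leaf $e$ with a probability $q(e)$ that is computed along the way and satisfies

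$$q(e)\ge\Big(\frac{4H-1}{4H+1}\Big)^{H}\frac{y_e^2}{\|y\|^2}\ge\frac{y_e^2}{2\|y\|^2}.$$

Advance a clock by an independent exponential time of rate $\Lambda$, and accept $e$ with probability $y_e^2/(\Lambda q(e))\le1$.

A trial returns $e$ with probability exactly $y_e^2/\Lambda$. By Poisson thinning, the first accepted index and its clock time have exactly the law of $\mathrm{Draw}(\alpha)$. Each trial succeeds with probability at least $1/4$. Stopping after $O(\log(Q/\delta))$ trials per call therefore adds at most $\delta/2$ to the total error.

**Adaptivity.** Consider an ideal execution with true draws, independent of the signs. By a union bound, all its vectors $\alpha$ are good with probability at least $1-\delta/2$. For fixed signs, the simulation without the trial limit has the same transition laws as the ideal execution until the first vector that is not good. Coupling the two executions up to that point proves the lemma. □

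*Proof of Lemma 3.* Steps 1 and 2 are the recursion of [14, 27], with Poisson sampling. We give each random event failure probability $O(\delta)$ and rescale $\delta$ at the end.

**Step 1: one round of sampling.** Let $B\in\mathbb R^{m\times d}$ with $d\le m$. Let $X=AB$ have rows $x_e$, and put $G=X^\top X$. For a ridge $\nu>0$, suppose we know a matrix $H$ with

$$\tfrac12(G+\nu I)\preceq H\preceq3(G+\nu I).\tag{5}$$

Let $Y$ have $t=O(\log(N/\delta))$ independent columns of law $\mathcal N(0,H^{-1}/t)$. By chi-squared concentration, with probability $1-\delta$ every row satisfies

$$\ell_e/6\le\rho_e:=\|x_eY\|^2\le3\ell_e,\qquad \ell_e=x_e(G+\nu I)^{-1}x_e^\top.$$

For each column $y$ of $Y$, run the process $\mathrm{Draw}(By)$ up to time $\Theta=16\varepsilon^{-2}\log(2m/\delta)$. The numbers of appearances $N_e$ are independent Poisson variables with means $\Theta\rho_e$. Let $W$ be diagonal with entries $w_e=N_e/(\Theta\rho_e)$, and $w_e=0$ if $\rho_e=0$. Then $\mathbb Ew_e\le1$, with equality whenever $\rho_e>0$.

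We use the matrix Bernstein inequality [25]: a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R$ and with total variance of norm at most $v$, has norm at least $\varepsilon$ with probability at most $2d\exp(-\varepsilon^2/(2v+2R\varepsilon/3))$. It applies to Poisson sums as limits of Bernoulli sums. After conjugating by $(G+\nu I)^{-1/2}$, we may take $R=v=6/\Theta$. So with probability $1-\delta$,

$$-\varepsilon(G+\nu I)\preceq X^\top WX-G\preceq\varepsilon(G+\nu I).\tag{6}$$

With probability $1-\delta$, the number of sampled rows is $O(\Theta(1+\sum_e\ell_e))$.

**Step 2: lowering the ridge.** Given $U\ge\|G\|$ and a target $\mu$, start from the least $\nu=2^j\mu\ge U$ with $j\ge0$. There $H=\nu I$ satisfies (5). After a round with accuracy $1/2$, the matrix $H=X^\top WX+\nu I$ satisfies (5) for the ridge $\nu/2$. We thus reach $\mu$ in $O(\log(2+U/\mu))$ rounds, and use accuracy $\varepsilon$ only in the last one.

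Write $H=F^\top F+\nu I$, where $F$ consists of the sampled weighted rows of $X$. The next $Y$ can be generated as $H^{-1}(F^\top\Gamma_1+\sqrt\nu\,\Gamma_2)/\sqrt t$, with standard Gaussian matrices $\Gamma_1,\Gamma_2$. At constant accuracy $F$ has $\tilde O(d)$ rows, so a round costs $\tilde O(md^{\omega-1})$, including multiplication of the sampled rows by $B$. In the last round, the rows of $A$ and their weights are found at cost $\tilde O(m)$ each, using $BY$.

When $B=I$, the matrix $F$ has $\tilde O(d_\mu)$ rows, and the Woodbury identity applies $H^{-1}$ at cost $\tilde O(md_\mu^{\omega-1})$. This proves (b).

**Step 3: normalization.** Call $B$ *normalized* if $\frac12I\preceq(AB)^\top AB\preceq2I$. Suppose we only know $U^{-1}I\preceq G\preceq UI$, with $U=(m/\delta)^{O(1)}$. Apply Step 2 with $\mu=1/U$. Since $G+\mu I\preceq2G$, (6) makes $X^\top WX$ a $2\varepsilon$-approximation of $G$.

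Take $\varepsilon=1/8$ and compute a Cholesky factorization $X^\top WX=LL^\top$. Then $BL^{-\top}$ is normalized. The cost is $\tilde O(md^{\omega-1})$.

**Step 4: removing the condition number.** Given any $B$ with $d$ columns, we recursively find a normalized $C$, possibly empty, such that $AC$ and $AB$ have the same column space.

If $d=1$, call $\mathrm{Draw}(B)$ and let $\tau$ be the waiting time. If $\tau=\infty$, return the empty matrix. Otherwise $\tau\|AB\|^2$ is a standard exponential variable, and lies in $[\delta,1/\delta]$ with probability at least $1-2\delta$. Apply Step 3 to $\sqrt\tau B$.

If $d>1$, split $B=[B_1\;B_2]$ in half and compute $C_1$ from $B_1$. If $C_1$ is empty, continue with $B_2$ alone. Otherwise put $X_1=AC_1$ and $X_2=AB_2$. Use Step 3 to draw fresh weights $W$ with $X_1^\top WX_1\succeq I/4$, and set

$$B_2'=B_2-C_1(X_1^\top WX_1)^{-1}X_1^\top WX_2.$$

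Compute $C_2$ recursively from $B_2'$. Then $A[C_1\;C_2]$ has the required column space. We claim that it is polynomially conditioned.

Let $V$, with rows $v_e$, be an orthonormal basis of the projection of the column space of $X_2$ onto the orthogonal complement of that of $X_1$. It does not depend on $W$, so

$$\mathbb E\|X_1^\top WV\|\le\sum_e\|(X_1)_e\|\,\|v_e\|\le\|X_1\|_F\|V\|_F\le2m.$$

By Markov's inequality, $\|X_1^\top WV\|\le2m/\delta$ with probability $1-\delta$. Every vector in the column space of $AB_2'$ has the form

$$z_2=r-X_1(X_1^\top WX_1)^{-1}X_1^\top Wr$$

with $r$ in the span of $V$. Hence $\|z_2\|\le(1+12m/\delta)\|r\|$.

For any $z_1$ in the column space of $X_1$, orthogonality gives $\|z_1+z_2\|\ge\|r\|$. Thus both $\|z_2\|$ and $\|z_1\|$ are $O(m/\delta)\|z_1+z_2\|$. Since $C_1$ and $C_2$ are normalized, the singular values of $A[C_1\;C_2]$ lie between $\Omega(\delta/m)$ and $2$. This proves the claim, and Step 3 normalizes $[C_1\;C_2]$.

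**Step 5: conclusion.** Run Step 4 with $B=I$. A call with $d$ columns costs $\tilde O(md^{\omega-1})$ and uses $\tilde O(d)$ draws, apart from its recursive calls. Each level of the recursion therefore costs $\tilde O(m^\omega)$.

Apply Step 2 to the resulting $C$ with $U=2$, $\mu=1/2$ and accuracy $\varepsilon/2$. The weights preserve squared norms within $1\pm\varepsilon$ on the column space of $AC$, which is that of $A$. So $A^\top WA$ satisfies (2). Only $\tilde O(m)$ random events are involved, and replacing $\delta$ by a fixed power of $\delta/m$ proves (a). □

*Proof of Theorem 2.* As before, assume $\kappa=\varphi\varphi^\top$. The column of a partial ranking is $T(\mathbf i)=\mathbb E\varphi(\sigma[\mathbf i])$ on distinct tuples. Suppose the ranking observes $p$ items. Let $U\subseteq[k]$ index the unobserved entries of $\mathbf i$, and put $u=|U|$ and $o=k-u$.

Condition on the ranks $\rho_1<\cdots<\rho_o$ of the observed entries among the $p$ observed items, and put $\rho_0=0$ and $\rho_{o+1}=p+1$. A specified arrangement of the unobserved entries, with $u_l$ of them in gap $l$, has probability

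$$\frac1{(p+1)\cdots(p+u)}\prod_{l=0}^{o}\binom{\rho_{l+1}-\rho_l-1+u_l}{u_l}.$$

This is a polynomial of bounded degree in the ranks.

If $j$ entries lie in a block of size $b$, their ranks within it form a uniform $j$-subset of $[b]$, in uniform order. The sum of a polynomial over these subsets is a polynomial in $b$ that vanishes at $b=0,\dots,j-1$. It is therefore divisible by $\binom bj$, and the average is again a polynomial.

Give each observed item two attributes: the size of its block and the number of observed items below that block. We have shown that $T(\mathbf i)$ equals a tensor $T_U$ of the observed entries that satisfies Lemma 1 on the $p$ observed items. Its coefficients are computed from $p$ in $O(1)$ operations.

The left side of (4) is now a sum over $U$. Each term is the corresponding contraction of $T_U$, multiplied by the coefficient of $\prod_{l\in U}\xi_l$ in

$$\prod_{j\text{ unobserved}}b_j=\Big(\prod_{j\in[n]}b_j\Big)\Big(\prod_{j\text{ observed}}b_j\Big)^{-1},\qquad b_j=1+\sum_lh^l(j)\xi_l.$$

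The inverse exists because the constant term is $1$.

All these products are handled by the trees of Lemma 2. The product over $[n]$ is stored once for all rankings. The others involve only observed items, and need a new tree only for those $J$ that contain an observed item. Indexing these trees in a dictionary gives preprocessing $\tilde O(n+P+m)$ and the same query cost as before. The rest of the proof of Theorem 1 is unchanged. □

*Proof of Theorem 3.* After rescaling and shifting, item $j$ is uniform on $[x_j,x_j+1]$. Give it the type $\lfloor x_j\rfloor\bmod(k+1)$ and the attribute $x_j-\lfloor x_j\rfloor$. Every tuple misses at least one type. Write the feature tensor as $T=\sum_{\theta=0}^kT^\theta$, where $T^\theta$ keeps the tuples whose least missing type is $\theta$.

For $T^\theta$, form blocks according to $\lfloor(\lfloor x_j\rfloor-\theta)/(k+1)\rfloor$. List the blocks in increasing order, and list each block by attribute. In a tuple that misses type $\theta$, entries in different blocks have disjoint intervals, so their order is certain.

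Within a block, the shape determines the order of the endpoints of the entries' intervals. The lengths of the cells between consecutive endpoints are affine in the attributes, with coefficients determined by the shape; ties give cells of length zero. Conditioning on the cell of each entry shows that the probability of any relative order is a polynomial of degree at most $k$ in the attributes.

By Lemma 1, $T$ is a sum of $k+1$ scans of bounded width. Lemmas 2 and 3 finish the proof. □

*Proof of Lemma 4.* Write $\mathbf K=X^\top X$, where $X$ has full row rank $d\le m$ and columns $x_a$. By (2), $\tilde{\mathbf K}=X^\top\Sigma X$, where $\Sigma$ has eigenvalues $1+\theta_j$ with $|\theta_j|\le\varepsilon'$. Put

$$F(\xi)=\Big|\sum_a\alpha_ae^{i\sqrt{2\lambda}\,\xi^\top x_a}\Big|^2\le m\|\alpha\|^2.$$

The two quadratic forms are the expectations of $F$ under $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$. In an eigenbasis of $\Sigma$, the logarithm of the ratio of the two densities is

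$$L(\xi)=\frac12\sum_j\Big(\frac{\theta_j}{1+\theta_j}\xi_j^2-\log(1+\theta_j)\Big).$$

Let $\rho=\sqrt m\,\varepsilon'\le1/2$. Under either law, $L$ equals a constant of size $O(\rho^2)$ plus $\sum_jc_j(\gamma_j^2-1)$, where the $\gamma_j$ are independent standard Gaussians and $\|c\|\le\rho$. Bernstein's inequality gives an absolute constant $C'$ such that $\mathbb P(|L|>C'\rho t)\le2e^{-t}$ for $t\ge1$ under both laws.

Splitting on this event, the expectations of $F$ differ by at most

$$(e^{C'\rho t}-1)\,\alpha^\top E_\lambda(\mathbf K)\alpha+4e^{-t}m\|\alpha\|^2.$$

Take $t=\log(4m/\eta)$ and $C$ large enough. □

*Proof of Lemma 5.* Let $\mathcal G$ contain each pair of items independently with probability $p=1-e^{-\lambda}$. Two permutations agree on $\mathcal G$ with probability $e^{-\lambda n_d}$. Hence

$$\alpha^\top\mathbf M^\lambda\alpha=\mathbb E\,Q(\mathcal G),\qquad Q(\mathcal G)=\sum_I\Big(\sum_{a\in I}\alpha_a\Big)^2,$$

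where $I$ runs over the classes of permutations that agree on $\mathcal G$.

Fix a class $I$. Let $\beta$ be the largest value of $|\sum_{a\in I'}\alpha_a|$ over subsets $I'\subseteq I$ obtained by prescribing the order of at most $\ell$ further pairs. We show by induction on $j\le\ell$ that, if $I'$ is obtained from at most $\ell-j$ pairs and $|I'|<2^{j+1}$, then $|\alpha_a|\le m^j\beta$ on $I'$.

This is clear for $j=0$. For $j>0$, suppose at most half of $I'$ agrees with $\sigma_a$ on some pair. Prescribing that pair gives $|\alpha_a|\le m^{j-1}\beta$. At most one index has no such pair, because two distinct permutations cannot both be in the strict majority on every pair. For that index, $|\alpha_a|\le\beta+(m-1)m^{j-1}\beta\le m^j\beta$.

Apply this with $j=\ell$ to the class containing the largest $|\alpha_a|$. For every $\mathcal G$ we obtain a set $\mathcal G'\supseteq\mathcal G$, with at most $\ell$ extra pairs, such that $Q(\mathcal G')\ge m^{-2\ell-1}\|\alpha\|^2$. We have $\mathbb P(\mathcal G')\ge p^\ell\,\mathbb P(\mathcal G)$, and each $\mathcal G'$ arises from at most $n^{2\ell}$ sets $\mathcal G$. Summing over $\mathcal G$ gives the bound. □

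*Proof of Theorem 4.* Remove duplicate permutations by sorting, and restore the duplicate rows and columns at the end. By Lemma 5 there is an explicit $\eta$, with $\log(1/\eta)=\tilde O(1)$, such that $\eta I\preceq\frac\varepsilon2\mathbf M^\lambda$ for all $\lambda\ge(mn)^{-c_0}$.

(a) Apply Theorem 1(a) to the Kendall kernel, with the accuracy $\varepsilon'$ that Lemma 4 requires for $\varepsilon/2$ and $\eta$. Squared distances between the exact features are a fixed multiple of $n_d$, and those between the sampled features define $\tilde n_d$ in the same way. Lemma 4 then gives the approximation. There are $\tilde O(m^2/\varepsilon^2)$ features, and forming $Z^\top Z$ costs $\tilde O(m^{\omega+1}/\varepsilon^2)$.

(b) If $r>m$, use (a). Otherwise let $G$ be the Gram matrix of the indicator vectors of the pairs on which $\sigma_a$ and $\sigma_1$ disagree. Up to coordinate signs and scale, these vectors are differences of Kendall embeddings. Theorem 1(a) therefore gives an $\varepsilon'$-approximation $\tilde G$ of $G$.

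Compute each $G_{aa}=n_d(\sigma_1,\sigma_a)$ exactly [15], and put $D=\operatorname{diag}(e^{-\lambda G_{aa}})$. With entrywise powers,

$$\mathbf M^\lambda=D\Big(\sum_{j\ge0}\frac{(2\lambda)^j}{j!}G^{\circ j}\Big)D.$$

Return the same expression with $\tilde G$ in place of $G$, that is, the matrix with entries $D_{aa}e^{2\lambda\tilde G_{ab}}D_{bb}$.

The Schur product theorem gives

$$(1-\varepsilon')^jG^{\circ j}\preceq\tilde G^{\circ j}\preceq(1+\varepsilon')^jG^{\circ j}.$$

Let $J=\lceil8er+\log_2(2m/\eta)\rceil$ and $\varepsilon'=\varepsilon/(4J)$. The terms with $j\le J$ contribute an error between $\pm\frac\varepsilon2\mathbf M^\lambda$. The entries of $2\lambda G$ and $2\lambda\tilde G$ are at most $4r$ in absolute value, so each of the two tails has norm at most

$$m\sum_{j>J}\frac{(4r)^j}{j!}\le m2^{-J}\le\eta/2.$$

This proves (2), at cost $\tilde O(mn+m^\omega/\varepsilon'^2)$. □

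*Proof of Theorem 5.* Let $\#\tau(\pi)$ be the number of occurrences of the pattern $\tau\in\mathbb S_k$ in $\pi\in\mathbb S_n$. By [4], under the exponential time hypothesis it cannot be computed in time $f(k)n^{o(k/\log k)}$.

Define the involution $\rho\in\mathbb S_{2k}$ by $\rho(j)=k+\tau(j)$ and $\rho(k+j)=\tau^{-1}(j)$ for $j\in[k]$. Let $\varphi$ be the indicator of $\{\mathrm{id},\rho\}$. For every permutation $\pi'$, the corresponding kernel of order $2k$ satisfies

$$K(\mathrm{id},\pi')=2\,\#\mathrm{id}(\pi')+2\,\#\rho(\pi').$$

Increasing subsequences are counted in polynomial time by dynamic programming, so the kernel determines $\#\rho$.

Append to $\pi$ a sequence of $k$ smaller entries in the order $\tau^{-1}$. The occurrences of $\rho$ that use all the new entries correspond exactly to the occurrences of $\tau$ in $\pi$. Inclusion–exclusion over the new entries counts them with $2^k$ kernel evaluations. □

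*Proof of Theorem 6.* The argument is an instance of Strassen's laser method. Let $\langle q,q,q\rangle$ denote the tensor of $q\times q$ matrix multiplication. We use three facts, all found in [7, Chapters 14 and 15].

1. A bilinear map computed with $L$ multiplications has tensor rank at most $2L$.
2. By rescaling its variables and passing to a limit, $\langle q,q,q\rangle$ degenerates to $\lceil3q^2/4\rceil$ of its terms, no two of which share a variable [23].
3. If the direct sum of $p$ copies of $\langle e,e,e\rangle$, with $e\ge2$, has border rank $R$, then $pe^\omega\le R$ [22].

Let $b=\lfloor\sqrt{n/2}\rfloor\ge2$, and take consecutive intervals $A_1,B_1,\dots,A_b,B_b$ of $b$ items each. Each coordinate vector of the Kendall feature space is a multiple of the difference between the embeddings of two permutations. So the coordinate subspace of $A_t\times B_t$ lies in the span of $2b^2\le n$ embeddings, and $S$ is injective on it with probability at least $1/2$. Fix a realization of $S$ that is injective for $q\ge b/2$ values of $t$, and set the weights of the other intervals to zero.

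Let $\sigma'$ be obtained from the identity by exchanging the intervals $A_t$ and $B_t$ for every $t$. Then

$$S\Phi_h(\sigma')-S\Phi_h(\mathrm{id})=2\sum_tS(h_{A_t}\otimes h_{B_t}).$$

By fact 1, this bilinear map has rank at most $4L$. Compose it with a generic linear map to $\mathbb R^{b^2}$. We obtain a tensor

$$\mathcal T=\sum_{t=1}^qF_t(u_t\otimes v_t)$$

of rank at most $4L$, where $u_t,v_t\in\mathbb R^b$ and each $F_t$ is invertible.

Take the tensor product of $\mathcal T$ with its two cyclic shifts. Its three groups of variables split into blocks indexed by $(t_1,t_2)$, $(t_1,t_3)$ and $(t_2,t_3)$, so its block support is that of $\langle q,q,q\rangle$. Each nonzero block is the product of the three cyclic shifts of a $b\times b$ outer product, and is therefore isomorphic to $\langle b^2,b^2,b^2\rangle$.

Applying fact 2 to the blocks gives a degeneration to a direct sum of $\lceil3q^2/4\rceil$ copies of $\langle b^2,b^2,b^2\rangle$. Fact 3 now yields

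$$\tfrac34q^2b^{2\omega}\le(4L)^3.$$

Since $q\ge b/2$ and $b=\Theta(\sqrt n)$, we conclude that $L=\Omega(n^{(\omega+1)/3})$. □
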